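# A Short Proof of an Inequality for Exact Sampling from the Student's t Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rejection sampler of Marchev and Hobert (2008) for the Bayesian Student's t model rests on an inequality for the determinant of a weighted covariance matrix of $n\ge d+1$ points in $\mathbb R^d$. We give a short, self-contained proof of it: expand one determinant, apply the arithmetic–geometric mean inequality, and add the resulting bounds. For data in general position, the same argument gives a strictly smaller bound whenever $d\ge2$. A separate elementary argument proves their conjecture on the best constant when $d=1$.

*Some key words and phrases:* Accept-reject, generalized variance, Student's t model.

## 1 Introduction

Heavy tailed observations $\boldsymbol y_1,\dots,\boldsymbol y_n\in\mathbb R^d$ are often modeled by

$$
\boldsymbol y_i\mid\boldsymbol\mu,\boldsymbol\Sigma\overset{\text{iid}}{\sim}t_d(\nu,\boldsymbol\mu,\boldsymbol\Sigma),\qquad
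\pi(\boldsymbol\mu,\boldsymbol\Sigma)\propto|\boldsymbol\Sigma|^{-\frac{d+1}{2}},
$$

where $\nu>0$ is known, $n\ge d+1$, and $|\cdot|$ denotes the determinant. The posterior is usually explored by Markov chain methods, such as those of Meng and van Dyk (1999). Marchev and Hobert (2008), hereafter MH, showed that independent draws can be obtained by rejection sampling. Their main result, Theorem 1 of that paper, supplies the bound that the sampler needs.

The proof in MH, which is the only one we know of, has five steps. It writes a covariance matrix in terms of pairwise differences, and bounds it below in the nonnegative definite ordering. It then expands the determinant of the smaller matrix, applies the arithmetic–geometric mean inequality, and solves a max–min problem over the probability simplex.

In this paper we expand the determinant of the covariance matrix itself. This makes the first two steps unnecessary and avoids the loss they cause when $d\ge2$. We also replace the max–min problem by a sum. The use of the arithmetic–geometric mean inequality on the terms involving one fixed observation is MH's idea, and we keep it. The expansion is classical. It is a case of the Binet–Cauchy formula, and expresses the generalized variance through squared volumes of simplices; see Wilks (1960), van der Vaart (1965) and, for recent extensions, Dürre and Paindaveine (2026). We include its short derivation, so our proof uses none of MH's lemmas.

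## 2 The Bound Needed for Exact Draws

Given $\boldsymbol q\in(0,\infty)^n$, put $q.=\sum_iq_i$ and $p_i=q_i/q.$, and define

$$
\hat{\boldsymbol\mu}=\sum_{i=1}^np_i\boldsymbol y_i,\qquad
\boldsymbol C=\sum_{i=1}^np_i(\boldsymbol y_i-\hat{\boldsymbol\mu})(\boldsymbol y_i-\hat{\boldsymbol\mu})^\top,\qquad
R(\boldsymbol q)=\frac{(p_1\cdots p_n)^d}{|\boldsymbol C|^{n-1}}.
$$

MH reduce the sampling problem to drawing latent weights $\boldsymbol q$ from the density proportional to $\sqrt{R(\boldsymbol q)}$ times a product of $n$ $\Gamma(\nu/2,\nu/2)$ densities. Given $\boldsymbol q$, the parameters require only an inverse Wishart draw and a normal draw. If $R\le B$, the weights can be generated as follows.

1. Draw independent $q_1,\dots,q_n\sim\Gamma(\nu/2,\nu/2)$ and $u\sim\mathrm U(0,1)$.
2. Keep $\boldsymbol q$ if $u^2B\le R(\boldsymbol q)$, and otherwise start again.

The acceptance probability is proportional to $B^{-1/2}$. We now turn to finding $B$.

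## 3 The Inequality

Throughout, $S$ ranges over the subsets of $\{1,\dots,n\}$ with $d+1$ elements. Let $D_S$ be the determinant of the matrix with rows $(1,\boldsymbol y_i^\top)$, $i\in S$. Each index $k$ belongs to $N=\binom{n-1}{d}$ of these sets, and we put

$$
c_k=\Big(\prod_{S\ni k}D_S^2\Big)^{\frac{n-1}{N}}.
$$

These are the constants $c_k(\boldsymbol y)$ of MH. Indeed, subtracting row $k$ from the other rows shows that $D_S$ is, up to sign, the $d\times d$ determinant with rows $(\boldsymbol y_k-\boldsymbol y_j)^\top$, $j\in S\setminus\{k\}$. Also, their exponent $2\,d!\,(n-d-1)!/(n-2)!$ equals $2(n-1)/N$.

We say that the data are in *general position* if no $D_S$ vanishes. Otherwise some $c_k$ is zero, MH's bound is infinite, and there is nothing to prove.

**Theorem 1.** *Let $d\ge1$ and $n\ge d+1$, and let the data be in general position. If $r>0$ and $r\ge n-d-1$, then for every $\boldsymbol q\in(0,\infty)^n$,*

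$$
R(\boldsymbol q)\le B_r:=\frac1{N^{n-1}}\Big(\sum_{k=1}^nc_k^{-1/r}\Big)^{r}.
$$

*Proof.* Let $\boldsymbol x_i$ be the vector $\boldsymbol y_i-\hat{\boldsymbol\mu}$ with a 1 placed on top, and consider the polynomial $F(t_1,\dots,t_n)=\big|\sum_it_i\boldsymbol x_i\boldsymbol x_i^\top\big|$. It is homogeneous of degree $d+1$. It has degree at most one in each $t_i$, because $\boldsymbol x_i\boldsymbol x_i^\top$ has rank one. Hence $F$ is a linear combination of the monomials $\prod_{i\in S}t_i$. Evaluating at the indicator vector of $S$ shows that the coefficient is the squared determinant of $(\boldsymbol x_i)_{i\in S}$, which is $D_S^2$, since centering is an elementary operation. As $\sum_ip_i\boldsymbol x_i\boldsymbol x_i^\top=\operatorname{diag}(1,\boldsymbol C)$, we get

$$
|\boldsymbol C|=\sum_SD_S^2\prod_{i\in S}p_i. \tag{1}
$$

Fix $k$ and keep only the $N$ terms with $k\in S$. Each $j\ne k$ appears in a fraction $d/(n-1)$ of them, so the arithmetic–geometric mean inequality gives

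$$
|\boldsymbol C|^{n-1}\ \ge\ N^{n-1}c_k\,p_k^{\,n-1}\prod_{j\ne k}p_j^{\,d}\ \ge\ N^{n-1}c_k\,p_k^{\,r}\,(p_1\cdots p_n)^d. \tag{2}
$$

The last step uses $p_k\le1$ and $r\ge n-d-1$. Rearranging (2),

$$
p_k\,\big(N^{n-1}R(\boldsymbol q)\big)^{1/r}\le c_k^{-1/r}.
$$

Add these inequalities over $k$, use $\sum_kp_k=1$, and raise both sides to the power $r$. ■

The theorem of MH is a special case.[^1]

**Corollary 1 (Marchev and Hobert, 2008, Theorem 1).** *Let $d\ge1$ and $n\ge d+1$, and let the data be in general position. For every $\boldsymbol q\in(0,\infty)^n$,*

$$
R(\boldsymbol q)\le\frac{1}{\binom{n-1}{d}^{n-1}d(\boldsymbol y)},\qquad\text{where}\quad
d(\boldsymbol y)=\begin{cases}(y_1-y_2)^2&\text{if }n=2,\\[4pt]
\Big(\sum_{k=1}^nc_k^{-\frac1{d(n-2)}}\Big)^{-d(n-2)}&\text{if }n>2.\end{cases}
$$

*Proof.* For $n>2$, take $r=d(n-2)$. This is allowed because $d(n-2)-(n-d-1)=(d-1)(n-1)\ge0$. For $n=2$ we have $B_r=2^r/(y_1-y_2)^2$, and we let $r\downarrow0$. ■

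[^1]: For $n=2$, MH print $d(\boldsymbol y)=1/(y_1-y_2)^2$. This is a misprint: the first line of their proof uses the value given in Corollary 1.

When $d=1$, we have $N=n-1$ and $c_k=\prod_{j\ne k}(y_k-y_j)^2$. For this case MH conjectured the exact supremum of $R$, and verified it for $n=2$ and $n=3$. Their formula holds for every $n$.

**Theorem 2.** *If $d=1$, $n\ge2$ and $y_1,\dots,y_n$ are distinct, then*

$$
\sup_{\boldsymbol q\in(0,\infty)^n}R(\boldsymbol q)=\frac1{(n-1)^{n-1}\min_kc_k}.
$$

The proof is in the appendix. Nothing above depends on it.

## 4 Some Comparisons

The bound $B_r$ is strictly increasing in $r$. To see this, let $s>r>0$ and $w_k=c_k^{-1/r}/\sum_jc_j^{-1/r}$. Then

$$
\frac{B_s}{B_r}=\Big(\sum_{k=1}^nw_k^{\,r/s}\Big)^s\in\big(1,\ n^{s-r}\big],
$$

because $w_k^{r/s}>w_k$ and $w\mapsto w^{r/s}$ is concave. The upper value is attained when the $c_k$ are equal.

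Thus Theorem 1 strictly improves Corollary 1 whenever $d\ge2$. For $n\ge d+2$, the best choice is $r=n-d-1$. It multiplies the acceptance probability by a factor greater than 1 and at most $n^{(d-1)(n-1)/2}$. For $n=d+1$, letting $r\downarrow0$ gives the exact, constant value of $R$, as (1) shows.

**Example 4.1.** Take the four vertices of the unit square, so that $d=2$, $N=3$ and every $c_k=1$. Corollary 1 gives $256/27$, while Theorem 1 with $r=1$ gives $4/27$. The acceptance probability is therefore eight times as large. Equal weights give $R=1/16$, which exceeds $(N^{n-1}\min_kc_k)^{-1}=1/27$. So the direct analogue of Theorem 2 is false for $d=2$.

**Example 4.2.** For a univariate data set with $n=7$ and $\nu=5$, MH report simulated acceptance rates of $0.00131$ with their proved bound and $0.0384$ with their conjectured one. Theorem 2 shows that the faster sampler is exact, and that no smaller constant can be used with this candidate density.

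## 5 Concluding Remarks

The inequality behind exact sampling from the Student's t model follows from identity (1), one application of the arithmetic–geometric mean inequality, and the fact that the $p_k$ sum to one. Theorem 2 determines the best constant for $d=1$. We have not determined it for $d\ge2$ and $n\ge d+2$.

## Appendix

We prove Theorem 2. Write $v$ for the scalar $\boldsymbol C$. Relabel the data so that $y_1\le\hat\mu\le y_2$ and no other observation lies in $[y_1,y_2]$. With $a=\hat\mu-y_1$ and $b=y_2-\hat\mu$,

$$
p_1a^2+p_2b^2\ \ge\ (p_1+p_2)(p_1a^2+p_2b^2)\ =\ p_1p_2(a+b)^2+(p_1a-p_2b)^2.
$$

Therefore

$$
v\ \ge\ p_1p_2(y_1-y_2)^2+\sum_{j=3}^np_j(y_j-\hat\mu)^2.
$$

The right side has $n-1$ terms, so the arithmetic–geometric mean inequality yields

$$
v^{n-1}\ge(n-1)^{n-1}\,p_1\cdots p_n\,g(\hat\mu),\qquad\text{where}\quad g(t)=(y_1-y_2)^2\prod_{j=3}^n(y_j-t)^2.
$$

On $[y_1,y_2]$, each factor of $g$ is positive and has a concave logarithm. Hence $g(\hat\mu)\ge\min\{g(y_1),g(y_2)\}=\min\{c_1,c_2\}$, which proves the upper bound.

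For sharpness, we extend the weights that MH use for $n=3$. Choose $k$ minimizing $c_k$, and put $q_k=1$ and $q_j=\varepsilon/(y_j-y_k)^2$ for $j\ne k$. Then

$$
p_1\cdots p_n=\frac{\varepsilon^{n-1}}{c_k\,q.^{\,n}},\qquad
v\le\sum_{j=1}^np_j(y_j-y_k)^2=\frac{(n-1)\varepsilon}{q.}.
$$

So $R(\boldsymbol q)\ge\big[(n-1)^{n-1}c_k\,q.\big]^{-1}$, and $q.\to1$ as $\varepsilon\downarrow0$. ■

The formula remains true, with both sides infinite, for nonconstant data with a tie. If $y_1=y_2$, take $q_1=q_2=1$ and all other $q_j=\varepsilon$. Then $p_1\cdots p_n$ has order $\varepsilon^{n-2}$ and $v=O(\varepsilon)$, so $R\to\infty$.
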